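# CRA: Exact Averaging of Chebyshev Proxies in Optimal Time with One-Bit Broadcasts on Static Anonymous Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Chebyshev Proxy and Consensus-based Algorithm (CPCA) minimizes an average of non-convex univariate functions to precision $\epsilon$ by averaging polynomial proxies of degree $m$. It sends $O(m)$ real numbers in each of $O(U\log(U\log m/\epsilon))$ rounds, where $U$ is a known bound on the network size. We determine how far this cost can be reduced for deterministic agents without identifiers on a static, undirected, synchronous network. For every message length $B\ge1$, the worst-case number of rounds needed to average $h$ integers of $b$ bits exactly is $\Theta(U+h(b+\log U)/B)$. The upper bound is attained by a new algorithm, Checkpointed Root Averaging (CRA). For objectives bounded by one, it gives $\epsilon$-optimal values in $O(U+m\log(U/\epsilon)/B)$ rounds, which is optimal when $\epsilon$ is polynomially small in $U$. In contrast, linear consensus protocols that know only $U$ need $\Omega(U\min\{U,\log(1/\epsilon)\})$ rounds, even with unbounded messages.**

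## I. Introduction

He, He, Chen and Guan [1] reduce distributed optimization on an interval to one averaging task. Each agent replaces its objective by a Chebyshev polynomial, the agents average these polynomials, and each agent minimizes the result. The vector to be averaged is long and must be known accurately. In their algorithm, CPCA, the network size, the length of the vector and the number of accurate digits multiply in the communication cost.

Deterministic averaging methods for agents without identifiers fall into three groups. *Linear iterations* include the protocol of Olshevsky [2] used in CPCA, which takes $O(U\log(N/\epsilon))$ rounds on $N\le U$ agents. *Finite-time methods* take $O(U)$ rounds, but exchange exact real numbers [3], [4] or large data structures [5]. *Short-message methods* are slower. They take $O(N^3)$ rounds with logarithmic messages [6], or $O(UNb+UN^2\log N)$ rounds with one-bit messages and $b$-bit inputs [7]. The methods in [5]–[7] also handle dynamic networks and more general functions.

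With identifiers, the costs add instead of multiplying. The agents elect a leader, which is possible quickly with constant-size messages [8], and pipeline their sums along a tree. Anonymous agents, however, cannot elect a leader on a symmetric input. Moreover, the symmetry may break gradually along a long vector, so that no short part of the input reveals it in full.

We show that additive cost is nevertheless achievable. Our contributions are as follows.

1) CRA averages $h$ integers of $b$ bits exactly in $O(U+h(b+\log U)/B)$ rounds of $B$-bit broadcasts (Theorem 6). This is optimal for all values of the parameters (Theorem 8). Thus, in the worst case over graphs with at most $U$ agents, anonymity costs only a constant factor, even for $B=1$. To our knowledge, this was not known even for a single number.
2) In place of the iteration stage of CPCA, CRA takes $O(U+m\log(U/\epsilon)/B)$ rounds (Theorem 7). Every deterministic protocol needs $\Omega(U+m\log(1/\epsilon)/B)$ rounds for $\epsilon\le1/36$ (Theorem 8).
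3) Linear protocols that know only $U$ need $\Omega(U\min\{U,\log(1/\epsilon)\})$ rounds, regardless of memory and message size (Theorem 9). Hence the improvement requires leaving linear consensus.

Several ingredients have precedents. Elections that may end with several symmetric leaders were used on rings in [9]. Keeping the smaller part of a split is Hopcroft's idea [10], and Hendrickx [11] used the fact that a large diameter forces small symmetry classes. We count shortest paths as Brandes does [12], and our nested checkpoints resemble those of interactive coding [13]. Theorem 8 uses standard cut arguments, as in [14]. The main new step is a maximum consensus whose *failure* produces a small set of agents, at the cost of a short one-bit computation.

Section II formulates the problems. Section III develops CRA, and Section IV analyzes it. Section V proves the lower bounds, and Section VI concludes.

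*Notations.* We write $\log$ for $\log_2$, $d(u,v)$ for graph distance, and $\mathbf 1_S$ for the indicator of a set $S$. The supremum norm on $[-1,1]$ is $\|\cdot\|$. All implied constants are absolute unless stated otherwise.

## II. Preliminaries and Problem Formulation

### A. Communication Model

In each synchronous round, every agent broadcasts one $B$-bit string and receives the multiset of its neighbors' strings. All agents start together and run the same deterministic program. They have no identifiers or port numbers. This is the multiset-broadcast model of [15], with bounded messages.

**Assumption 1.** *The graph $\mathcal G=(\mathcal V,\mathcal E)$ is static, connected and undirected. It has $N\ge2$ agents, and they know a common bound $U\ge N$.*

One-bit messages simulate any alphabet of constant size with constant slowdown. Use one round per symbol, and send 1 in the round of the chosen symbol. Each agent then learns how many neighbors chose each symbol. We use this simulation freely.

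### B. Chebyshev Points

Bernstein's inequality states that a trigonometric polynomial $g$ of degree at most $m$ satisfies $\max|g'|\le m\max|g|$.

**Lemma 1.** *Let $\xi_k=\cos(k\pi/(4m))$ for $0\le k\le4m$. Every polynomial $p$ of degree at most $m$ satisfies $\|p\|\le2\max_k|p(\xi_k)|$.*

*Proof.* Every $\theta\in[0,\pi]$ is within $\pi/(8m)$ of some $k\pi/(4m)$. Bernstein's inequality for $p(\cos\theta)$ gives $\|p\|\le\max_k|p(\xi_k)|+(\pi/8)\|p\|$. □

### C. Problem Formulation

In *exact averaging*, each agent holds $h$ integers in $\{0,\dots,2^b-1\}$. Every agent must output the $h$ network averages as exact fractions and stop.

In the *optimization problem* of [1], with the interval rescaled, agent $i$ holds a continuous function $f_i$ on $[-1,1]$. Every agent must output a number within $\epsilon$ of

$$f^*=\min_{x\in[-1,1]}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i. \tag{1}$$

**Assumption 2.** *The agents know $m\ge1$ and $\epsilon\in(0,1)$. Agent $i$ has $\|f_i\|\le1$ and holds a polynomial $p_i$ of degree at most $m$ with $\|f_i-p_i\|\le\epsilon/2$.*

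The initialization stage of CPCA aims to produce such proxies. In general $m$ depends on $\epsilon$. For functions analytic and uniformly bounded in a fixed Bernstein ellipse, $m=O(\log(2/\epsilon))$ suffices, with a constant depending on the ellipse and the bound [16, Thm. 8.2].

## III. Algorithm Development

CRA maintains a nonempty set $S$ of *roots*. Each root collects a weighted average of the inputs. If the roots agree, their common value is the network average. Otherwise $S$ is shrunk by a constant factor.

This may happen $\log U$ times, so the agents cannot wait $U$ rounds for every decision. Instead they guess that a smaller radius $R$ is enough. A wrong guess will produce a root set of size $O((U/R)^2)$, after which only $O(1+\log(U/R))$ shrinking steps remain.

Throughout this section, $B=1$ and $U=4^J$ with $J\ge1$. Each input is a sequence of *words* in $\{0,\dots,U-1\}$, extended by zeros. For each *level* $j\in\{0,\dots,J\}$, set

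$$R_j=U4^{-j},\qquad n_j=2^{J-j}\lceil2^J/J\rceil. \tag{2}$$

Level $j$ uses radius $R_j$ and processes $n_j$ words at a time.

### A. Aggregation along Shortest Paths

Fix $j$, write $R=R_j$, and let $Z$ be a set of agents who know that they belong to it. After $R$ rounds of flooding, every agent within distance $R$ of $Z$ knows this distance, called its *depth*. Such an agent is *reached*.

The *parents* and *children* of a reached agent are its reached neighbors of depth one less and one more. Agents tag their messages with their depth modulo 3, so messages from parents and from children can be recognized.

Suppose that each reached agent knows an integer $\alpha_v\ge0$, and define

$$\beta_v=\alpha_v+\sum_{u\text{ parent of }v}\beta_u. \tag{3}$$

If all $\beta_v<2^K$, they can be computed in $R+K$ rounds. An agent of depth $\ell$ sends the $k$-th least significant bit of $\beta_v$ in round $\ell+k$. This bit is determined by $\alpha_v$, a local carry, and the number of parents that sent 1 in the previous round. The same method works with bitwise OR in place of addition. It also works with children in place of parents, after replacing $\ell$ by $R-\ell$.

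For a reached agent $u$, let $\gamma_u$ be a uniformly random shortest path from $u$ to $Z$. The randomness is used only in the analysis. The *load* of a vector $y$ at $v$ is

$$L_v(y)=\sum_{u\text{ reached}}y_u\Pr(v\in\gamma_u).$$

Each $\gamma_u$ meets $Z$ exactly once, so

$$\sum_{a\in Z}L_a(y)=\sum_{u\text{ reached}}y_u. \tag{4}$$

**Lemma 2.** *Let $K\ge1$, and let the $y_u$ be integers in $[0,2^K)$. In $O((j+1)R_j+K+J)$ rounds, every reached agent $v$ can compute $\hat L_v(y)\ge0$ with $0\le L_v(y)-\hat L_v(y)\le2^{-K}$.*

*Proof.* Let $\sigma_v$ be the number of shortest paths from $v$ to $Z$, and let $N_\ell$ be the number of agents of depth $\ell$. Then $\sigma_v$ is at most the product of the $N_\ell$ over depths $\ell$ smaller than that of $v$. The inequality $x\le2^x$ gives $N_\ell\le4^j2^{N_\ell/4^j}$. Therefore

$$\sigma_v\le4^{jR}\,2^{U/4^j}=2^\Lambda,\qquad\Lambda=(2j+1)R.$$

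The agents compute $\sigma_v$ by (3), with $\alpha=\mathbf 1_Z$.

Next let $\kappa=\Lambda+K+2J$ and $\alpha_u=\lfloor2^\kappa y_u/\sigma_u\rfloor$. Running (3) with children gives

$$\beta_v=\sum_u\sigma(u,v)\alpha_u,$$

where $\sigma(u,v)$ counts the paths from $u$ to $v$ that always move to a parent, and $\sigma(v,v)=1$. Set $\hat L_v(y)=2^{-\kappa}\sigma_v\beta_v$. Since $\Pr(v\in\gamma_u)=\sigma(u,v)\sigma_v/\sigma_u$,

$$0\le L_v(y)-\hat L_v(y)\le2^{-\kappa}\sum_u\sigma(u,v)\sigma_v\le2^{-\kappa}\sum_u\sigma_u\le2^{-K}.$$

Finally, $\beta_v<2^{\kappa+K}U$. Thus all transmitted integers have $O(\Lambda+K+J)$ bits. □

### B. Maximum Consensus with Marks

A maximum consensus that is stopped early may fail. The following version then marks a small nonempty set of agents.

**Lemma 3.** *There is a procedure $\mathrm{Max}_j$, with inputs $k_v\in\{0,\dots,K\}$ and fixed duration $O((j+1)R_j+K+J)$, that gives every agent an output and marks some agents. It has the following properties.*

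*(a) At most $8\cdot16^j$ agents are marked, and none if $j=0$.*

*(b) If no agent is marked, every output equals $\max_vk_v$.*

*(c) If no agent is marked, $K=1$, and the input is $\mathbf 1_S$ with $S\ne\emptyset$, then every agent is within distance $R_j$ of $S$.*

*Proof.* Write $R=R_j$. Starting from $c_v^0=0$, run

$$c_v^t=\max\Big\{\min(k_v,t),\ \max_{u:(u,v)\in\mathcal E}c_u^{t-1}\Big\},\qquad1\le t\le K+R.$$

By induction,

$$c_v^t=\max\Big\{0,\ \max_u\min\big(k_u,\,t-d(u,v)\big)\Big\}. \tag{5}$$

Neighboring values differ by at most one, so it suffices to transmit them modulo 3. The output is $c_v^{K+R}$.

In one more round, the agents identify the set $Z$ of agents having a neighbor with a different output. By (5), every agent within distance $R$ of a maximizer of $k$ outputs the true maximum. This has three consequences:

- If $Z=\emptyset$, all outputs are correct, by connectivity.
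- If $Z\ne\emptyset$, each maximizer has distance at least $R$ from $Z$.
- If $j=0$, then $Z=\emptyset$.

The agents now compute the loads of the all-ones vector toward $Z$, with error at most $1/(8U)$. Let $\mu=R^2/(4U)$, so that this error is at most $\mu/2$. A reached agent is *heavy* if $\hat L_v\ge\mu/2$. It is *marked* if it is heavy and has no heavy proper descendant. This last condition is checked in $R$ rounds by passing a bit from children to parents.

Each path $\gamma_u$ contains at most one marked agent. The loads of the marked agents therefore sum to at most $U$, so there are at most $2U/\mu=8\cdot16^j$ of them. If $Z=\emptyset$, no agent is reached or marked. This proves (a).

Suppose that $Z\ne\emptyset$. Then all depths $0,\dots,R$ occur. Some depth $\ell\le R/2$ is held by at most $2U/R$ agents. At least $R/2$ reached agents have depth at least $\ell$, and each of their paths passes through depth $\ell$. Some agent thus has load at least $(R/2)/(2U/R)=\mu$, and it is heavy. A deepest heavy agent is marked.

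Hence the absence of marks implies $Z=\emptyset$, which proves (b). In (c), all outputs equal 1, and (5) with $t=R+1$ gives $d(v,S)\le R$. □

### C. One Work Step

Each agent stores a level $\lambda$, a pointer $\nu$, its membership in $S$, and a record of the averages of words $1,\dots,\nu$. The network state is *valid* if all agents have the same $\lambda$ and $\nu$, the set $S$ is nonempty, and all records are correct.

Set $Q=U^4$ and $K_j=\log(4Q^{n_j+1})$. Let $w_{v,k}$ be the $k$-th word of agent $v$.

---

**Algorithm 1** Work$(j)$, at agent $v$

1. Run $\mathrm{Max}_j$ on $\mathbf 1_S$.
2. Set $x_v=\sum_{k=1}^{n_j}w_{v,\nu+k}Q^k$. Compute the loads of $x$ and $\mathbf 1$ toward $S$, with $K=K_j$. Each root $a$ sets $z_a=\lfloor\hat L_a(x)/\hat L_a(\mathbf 1)\rfloor$.
3. Each reached non-root sets $z_v$ to the bitwise OR of its parents' values. Unreached agents set $z_v=0$.
4. Broadcast the $K_j$ bits of $z_v$. Let $k_v\in\{1,\dots,K_j\}$ be the last position in which some neighbor differs from $v$, or let $k_v=0$ if there is none. Run $\mathrm{Max}_j$ on $k_v$, and call the output $k$.
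5. Join $A$ if $v\in S$, $k>0$, and bit $k$ of $z_v$ is 1. Run $\mathrm{Max}_j$ on $\mathbf 1_A$.
6. Compute the loads of $\mathbf 1_{S\setminus A}$ toward $A$, with $K=1$. Join $A'$ if $v\in A$ and $\hat L_v\ge1/2$. Run $\mathrm{Max}_j$ on $\mathbf 1_{A'}$, and call the output $e$.
7. If $k=0$, decode $n_j$ averages from $z_v$, record them, and increase $\nu$ by $n_j$. Otherwise replace $S$ by $A'$ if $e=1$, and by $S\setminus A$ if $e=0$.
8. Return "marked" if any of the four calls of $\mathrm{Max}_j$ marked $v$.

---

Every agent executes all of steps 1–6, whatever outputs it receives. The decoding in step 7 is described in the next proof.

**Lemma 4.** *Work$(j)$ lasts at most $C_1U2^{-j}$ rounds, for an absolute integer constant $C_1$. From a valid state with $\lambda=j$, it marks at most $32\cdot16^j$ agents, and none if $j=0$. If it marks none, the final state is valid and one of the following holds:*

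*(i) $\nu$ increases by $n_j$, and $S$ is unchanged;*

*(ii) $\nu$ is unchanged, and $|S|$ falls to at most $2/3$ of its former value.*

*Proof.* Each of $K_j$, $(j+1)R_j$ and $J$ is $O(U2^{-j})$, which gives the duration. The bound on marks follows from Lemma 3(a), which holds for arbitrary inputs.

For a root $a$, put $r_a=L_a(x)/L_a(\mathbf 1)$. We have $L_a(\mathbf 1)\ge1$, $\hat L_a(\mathbf 1)\ge1/2$ and $0\le r_a<Q^{n_j+1}$. Hence

$$\left|\frac{\hat L_a(x)}{\hat L_a(\mathbf 1)}-r_a\right|\le2\cdot2^{-K_j}(1+r_a)\le1.$$

Thus $|z_a-r_a|\le2$, and $z_a$ fits in $K_j$ bits.

Now assume that no agent is marked. All four maxima are correct, and by step 1 every agent is reached from $S$.

*Case $k=0$.* All agents hold the same value $z$. By (4), the network average $\bar x$ is a convex combination of the $r_a$, with weights $L_a(\mathbf 1)/N$. Writing $\bar w_k$ for the average of word $k$, we obtain

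$$\Big|z-\sum_{k=1}^{n_j}\bar w_{\nu+k}Q^k\Big|\le2.$$

Decode from $k=n_j$ downward. Subtracting the terms already found and dividing by $Q^k$ gives $\bar w_{\nu+k}$ with error at most

$$\frac{U-1}{Q-1}+\frac2Q\le U^{-3}+2U^{-4}<\frac1{2U^2}.$$

Distinct fractions with denominators at most $U$ differ by at least $U^{-2}$. The nearest such fraction is therefore exactly $\bar w_{\nu+k}$, and (i) holds.

*Case $k>0$.* If all roots had the same bit $k$, every agent would inherit it in step 3. So both $A$ and $S\setminus A$ are nonempty. By step 5, every agent is reached from $A$. By (4), the loads of the agents of $A$ in step 6 sum to $|S\setminus A|$.

If $A'\ne\emptyset$, then $|A'|\le\min\{|A|,2|S\setminus A|\}\le2|S|/3$. If $A'=\emptyset$, each of these loads is less than 1, so $|S\setminus A|<|A|$. In both cases (ii) holds. □

### D. CRA

A failure at level $j+1$ is repaired by a checkpoint at level $j$. The checkpoint may itself fail, in which case the next enclosing checkpoint repairs it. Let $\tau_j$ be the duration of $\mathrm{Max}_j$ with $K=2$, and define

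$$T_J=C_1U2^{-J},\qquad T_j=2T_{j+1}+\tau_j\quad(0\le j<J). \tag{6}$$

Then $T_j\ge C_1U2^{-j}$, so Work$(j)$ fits within $T_j$ rounds.

---

**Algorithm 2** Run$(j)$, at an agent with $\lambda\ge j$

1. If $\lambda=j$, execute Work$(j)$, idle until $T_j$ rounds have passed, and return its mark.
2. Otherwise save $\nu$ and call Run$(j+1)$ twice.
3. Set $k_v=2$ if the first call returned a mark, $k_v=1$ if only the second did, and $k_v=0$ otherwise. Run $\mathrm{Max}_j$ on $k_v$, and call the output $c$.
4. If $c>0$, restore the saved $\nu$, discard later records, and set $\lambda=j$. Belong to $S$ if and only if $k_v=c$.
5. Return the mark produced in step 3.

---

**Algorithm 3** CRA, for $h$ words

1. Set $\lambda=J$, $\nu=0$ and $S=\mathcal V$.
2. Call Run$(0)$ exactly $\lceil h/n_0\rceil+56$ times.
3. Output the first $h$ recorded averages.

---

**Remark 1.** After a failure, neighbors may temporarily execute different subroutines. An agent that cannot interpret its messages sends zeros until its current subroutine's time expires, and then uses default outputs. Whatever an agent receives, its call of Run$(j)$ lasts exactly $T_j$ rounds, leaves $\lambda\ge j$, and preserves the records present at the start of the call. These are the only facts we use about calls that start in an invalid state.

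## IV. Analysis of CRA

### A. Accuracy of CRA

We measure the work that may still be lost to shrinking and to rollbacks. Let $s_i=32\cdot16^{i+1}$. For a valid state, define

$$\Phi=n_\lambda\log_{3/2}|S|+\sum_{i<\lambda}n_i\big(1+\log_{3/2}s_i\big)\ \ge0. \tag{7}$$

**Lemma 5.** *From a valid state with $\lambda\ge j$, Run$(j)$ marks at most $32\cdot16^j$ agents, and none if $j=0$. If it marks none, the final state is valid and $\nu-\Phi$ increases by at least $n_j$.*

*Proof.* We use downward induction on $j$. If $\lambda=j$, the claim follows from Lemma 4, since either $\nu$ increases by $n_j$ or $\Phi$ decreases by at least $n_j$. This includes the base case $j=J$.

Let $\lambda>j$. By Remark 1, all agents begin step 3 simultaneously. Lemma 3(a) then gives the bound on marks. Suppose that step 3 marks no agent, so that every agent obtains the true maximum $c$.

If $c=0$, neither recursive call marked an agent. Applying the induction hypothesis twice shows that the final state is valid. It also shows that $\nu-\Phi$ increases by at least $2n_{j+1}=n_j$.

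If $c>0$, the new root set consists of the agents marked by the first recursive call that marked anyone. That call started in a valid state. For the first call this is our assumption. For the second it follows from the induction hypothesis, because the first then marked no one. Hence $1\le|S|\le s_j$.

All agents restore the same pointer, and its records are intact, so the new state is valid. Before the call, $\lambda>j$ gave

$$\Phi\ge\sum_{i\le j}n_i(1+\log_{3/2}s_i).$$

Afterwards, $\lambda=j$ and

$$\Phi\le n_j\log_{3/2}s_j+\sum_{i<j}n_i(1+\log_{3/2}s_i).$$

Thus $\Phi$ decreases by at least $n_j$, while $\nu$ is unchanged. □

### B. Complexity of CRA

**Theorem 6.** *Under Assumption 1, for all $h,b,B\ge1$, exact averaging can be solved in*

$$O\Big(U+\frac{h(b+\log U)}B\Big)$$

*rounds of $B$-bit broadcasts.*

*Proof.* First consider the setting of Section III. The initial state is valid. Using $n_i=2^{-i}n_0$ and $\log_{3/2}x\le2\log x$ for $x\ge1$, its potential satisfies

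$$\Phi\le n_0\Big(4J2^{-J}+\sum_{i\ge0}2^{-i}(8i+19)\Big)\le56n_0.$$

Run$(0)$ never marks an agent. By Lemma 5, after $t$ calls the state is valid and $\nu\ge(t-56)n_0$. Algorithm 3 is therefore correct.

By (6) and Lemma 3,

$$T_0=C_1U+\sum_{j<J}2^j\tau_j=O\Big(U+U\sum_{j\ge0}(j+1)2^{-j}+J2^J\Big)=O(U).$$

Since $n_0\ge U/J$, Algorithm 3 takes $O(U+h\log U)$ rounds.

In general, round $U$ up to a power of four and split each input integer into digits in base $U$. This gives $h'$ words with $h'\log U\le h(b+\log U)$. The averages of the digits determine the averages of the integers.

Divide the words into $B$ groups, and run one copy of CRA in each bit position of the messages. Each copy needs only the numbers of zeros and ones received in its own position. The total time is $O(U+\lceil h'/B\rceil\log U)$, as required. □

**Theorem 7.** *Under Assumptions 1 and 2, in $O(U+m\log(U/\epsilon)/B)$ rounds all agents obtain the same polynomial $\tilde p$ of degree at most $m$ with $\|\tilde p-f\|\le\epsilon$. In particular, they agree on a value within $\epsilon$ of $f^*$ and on a point $\hat x$ with $f(\hat x)\le f^*+2\epsilon$.*

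*Proof.* Agent $i$ rounds the $4m+1$ values $p_i(\xi_k)\in[-3/2,3/2]$ to multiples of $\epsilon/4$. After a common scaling and shift, these are integers of $O(\log(2/\epsilon))$ bits. By Theorem 6, the agents obtain the exact averages $\eta_k$ of the rounded values within the stated time.

The polynomial $\bar p=\frac1N\sum_ip_i$ satisfies $|\bar p(\xi_k)-\eta_k|\le\epsilon/8$ for all $k$. Using a common rule, every agent chooses a polynomial $\tilde p$ of degree at most $m$ that satisfies these same linear inequalities. Lemma 1 gives $\|\tilde p-\bar p\|\le\epsilon/2$, so $\|\tilde p-f\|\le\epsilon$. The agents output the minimum of $\tilde p$ and its leftmost minimizer. □

Table I compares the bounds. For the analytic objectives of Section II-C, Theorem 7 uses $O(U+\log(2/\epsilon)\log(U/\epsilon))$ broadcast *bits* per agent in total.

**TABLE I. Communication for Problem (1)**

| Protocol | Rounds | Message |
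|---|---|---|
| CPCA [1] | $O(U\log(U\log m/\epsilon))$ | $O(m)$ reals |
| Any linear consensus, $\epsilon\le1/4$ | $\Omega(U\min\{U,\log(1/\epsilon)\})$ | unbounded |
| CRA | $O(U+m\log(U/\epsilon)/B)$ | $B$ bits |
| Any deterministic protocol, $\epsilon\le1/36$ | $\Omega(U+m\log(1/\epsilon)/B)$ | $B$ bits |

## V. Lower Bounds

### A. Arbitrary Protocols

**Theorem 8.** *Consider a deterministic $T$-round protocol with $B$-bit messages on the path with $U\ge2$ agents. The agents may have identifiers and know the graph.*

*(a) Exact averaging requires $T\ge\max\{U-1,\ h\max(b,\log U)/B\}$.*

*(b) For $\epsilon\le1/36$, problem (1) requires $T\ge\max\{U/2,\ (m+1)\log(1/\epsilon)/(4B)\}$. This holds even if all $f_i$ are polynomials of degree at most $m$ with $\|f_i\|\le1$.*

*Proof.* (a) The first agent's output depends on the last agent's input, so $T\ge U-1$. Now fix the first agent's input. Each of the $h$ sums can independently take $(U-1)(2^b-1)+1\ge\max(U,2^b)$ values. The first agent must distinguish all these cases from the $BT$ bits it receives.

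(b) Changing the last $\lfloor U/2\rfloor$ objectives from the constant 0 to the constant 1 changes $f^*$ by at least $1/3>2\epsilon$. The first agent must detect this, so $T\ge U/2$.

Next take a maximal family of polynomials of degree at most $m$ and norm at most 1, with pairwise distances greater than $6\epsilon$. The balls of radius $6\epsilon$ around them cover the unit ball. By volume, the family has at least $(6\epsilon)^{-(m+1)}\ge\epsilon^{-(m+1)/2}$ members.

In the instance $(g,g')$, the first $\lfloor U/2\rfloor$ agents hold $g$, the last $\lfloor U/2\rfloor$ hold $-g'$, and any remaining agent holds 0. Consider the $2BT$ bits crossing the edge after agent $\lfloor U/2\rfloor$.

Suppose that these bits coincide for $(g,g)$ and $(g',g')$, where $g\ne g'$ belong to the family. Then the first agent behaves on $(g,g')$ as on $(g,g)$, and on $(g',g)$ as on $(g',g')$. It outputs at least $-\epsilon$ in both cases. But one of these two instances has $f^*<-2\epsilon$, a contradiction. Hence $2^{2BT}\ge\epsilon^{-(m+1)/2}$. □

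Thus Theorem 6 is optimal for all parameters. For $\epsilon\le1/36$, Theorem 7 is optimal whenever $m\log U\le BU$. It is also optimal whenever $\epsilon\le U^{-\delta}$ for a fixed $\delta>0$, with constants depending on $\delta$.

### B. Linear Protocols

In a *linear protocol*, each agent keeps a real vector of any dimension, initialized linearly from its scalar input. In each round it replaces this vector by a linear combination of its own and its neighbors' vectors. Its final output is linear in its vector. The coefficient matrices may depend on $U$, $\epsilon$, the round, and the degrees of the agents involved.

This class allows momentum, unlimited memory and time-varying weights. It includes the averaging iteration of CPCA, stopped at any fixed round. Scalar averaging is the special case of (1) with constant objectives.

**Theorem 9.** *Let $U\ge6$ and $0<\epsilon\le1/4$. Suppose that a linear $T$-round protocol computes the average within $\epsilon$, for all inputs in $[-1,1]$, on every cycle with $U/2\le N\le U$ agents. Then $T=\Omega(U\min\{U,\log(1/\epsilon)\})$.*

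*Proof.* On the cycle with $U$ agents, set the inputs within distance $T$ of agent 0 to zero. Setting all other inputs to $1$ or to $-1$ gives the same output. Hence $(U-2T-1)/U\le1/4$, and $T\ge U/4$.

On every cycle, agent 0 outputs $\sum_{|t|\le T}\omega_tx_{t\bmod N}$, with coefficients independent of $N$. Define

$$H(\theta)=\sum_{|t|\le T}\omega_t\cos(2\pi t\theta).$$

Constant inputs give $H(0)\ge3/4$. Call a non-integer fraction *admissible* if its denominator is at most $U$. Every such denominator divides some $N\in[U/2,U]$. Cosine inputs therefore give $|H|\le\epsilon$ at every admissible fraction.

We first show that admissible fractions are plentiful near every point. Put $P=\lfloor U/2\rfloor$. Consecutive fractions $a/s$ and $a'/s'$ with denominators at most $P$, in lowest terms, satisfy $|a's-as'|=1$ and $s+s'>P$ [17, Ch. III]. Their gap has length $1/(ss')\le1/P$.

Label them so that $s\le s'$. The gap contains the distinct admissible fractions

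$$\frac{ka+a'}{ks+s'},\qquad1\le k\le\lfloor P/s\rfloor.$$

Their number is at least $P/(2s)\ge P^2/(4ss')$, which is $P^2/4$ times the length of the gap. Join adjacent gaps until their total length first reaches $1/P$. This shows that every real number has at least $P/4$ admissible fractions within distance $2/P$.

Let $M=\max|H|=|H(\theta^*)|$, and put $r=\lceil69T/P\rceil\le71T/P$. If $r>P/4$, then $T=\Omega(U^2)$ and we are done.

Otherwise, select every $\lfloor P/(4r)\rfloor$-th admissible fraction near $\theta^*$. Distinct admissible fractions are at least $U^{-2}$ apart. We thus obtain $\theta_1<\dots<\theta_r$ with

$$|\theta_k-\theta^*|\le\frac2P,\qquad|\theta_k-\theta_l|\ge\frac{|k-l|P}{8rU^2}.$$

Interpolate $H$ at these points by an algebraic polynomial of degree less than $r$. Since $U\le3P$, Lagrange's formula bounds its absolute value at $\theta^*$ by

$$\epsilon\Big(\frac{16rU^2}{P^2}\Big)^{r-1}\sum_{k=1}^r\frac1{(k-1)!\,(r-k)!}\le\epsilon\frac{(288r)^{r-1}}{(r-1)!}\le800^r\epsilon.$$

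By Bernstein's inequality, the interpolation error at $\theta^*$ is at most

$$M\frac{(4\pi T/P)^r}{r!}\le M\Big(\frac{4\pi eT}{Pr}\Big)^r\le\frac M2.$$

Consequently $3/4\le M\le2\cdot800^r\epsilon$. This gives $r=\Omega(\log(1/\epsilon))$, and hence $T=\Omega(U\log(1/\epsilon))$. □

For $2^{-U}\le\epsilon\le1/U$, the $O(U\log(U/\epsilon))$ bound of [2] is therefore optimal among linear protocols.

## VI. Conclusion

On static anonymous networks with a known size bound, the network size and the length of the data contribute additively to the worst-case time of exact averaging. This holds even with one-bit broadcasts. For Chebyshev proxies it gives optimal communication at polynomially small precision, which linear consensus cannot attain.

CRA relies on reliable synchronous links and on local memory that grows with $U$, and we have not optimized its constants. For problem (1), a factor of at most $O(\log U)$ remains between our bounds when $\epsilon$ is not polynomially small and $m\log U>BU$.
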